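# Aggregating time preferences twice: which degrees of decreasing impatience can be reached?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of distinct exponential discount functions exhibits strictly decreasing impatience (DI). Anchugina, Ryan and Slinko [1] extended this fact to mixtures from comparable DI classes. We ask the converse question: which DI classes can be reached from time-consistent individuals if groups may themselves be aggregated, any finite number of times?

On a bounded horizon we give a complete answer for discount functions with a continuous, positive time preference rate $r$. A non-exponential class can be reached if and only if $r$ is absolutely continuous and $-r'$ has a strictly positive, lower semicontinuous version. Two rounds then suffice, using countably many groups of at most two people.

On the infinite horizon we prove an integral test. Given the same regularity, a lower bound $-r'\ge V$, with $V$ of regular polynomial decay, guarantees that the class can be reached if and only if $\int_0^\infty tV(t)\,dt=\infty$. When the integral diverges, two rounds again suffice. Groups of two suffice when $-r'$ is continuous and positive and $(-r')^{-1/2}$ is eventually Lipschitz.

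## 1 Introduction

Collective time preferences are often formed in stages. Individuals make up households or committees, and these make up a society. The effect of one stage is well understood. Jackson and Yariv [6] showed that an average of different exponential discount functions is present biased. Anchugina, Ryan and Slinko [1], using Prelec's [11] comparative notion of decreasing impatience (DI), proved that a mixture of distinct, DI-comparable discount functions is strictly more DI than its least DI component. Since a mixture can be mixed again, it is natural to ask which DI classes are eventually reached.

At first sight a second stage adds nothing, because a mixture of mixtures is a mixture. However, the preferences in [1] are over dated outcomes, as in Fishburn and Rubinstein [5]. On that domain the pairs $(u,D)$ and $(u^c,D^c)$ represent the same preference for every $c>0$. Before the discount functions of several groups can be averaged, their preferences must be expressed with a common utility function.

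For example, take the couple in [6], with discount factors $0.5$ and $0.8$, and give both partners the utility $x$. If the other households have utility $\sqrt x$, this couple enters the social average with the discount function
$$\left(\tfrac12\,0.5^t+\tfrac12\,0.8^t\right)^{1/2}.$$
Its preference has not changed. But this function is not a mixture of exponentials, since its binomial expansion has a negative coefficient.

For a fixed utility function, the available representations are known. By Bernstein's theorem [14], the mixtures of exponentials are the completely monotone discount functions. These include the hyperbolic ones [13], and all of them are analytic. Langberg, León, Lynch and Proschan [8] represent every log-convex survival function as a mixture of extreme log-convex ones. The work closest to our question is that of Chambers, Echenique and Miller [3]. In discrete time, they obtain DI discount factors as geometric means of generalized quasi-hyperbolic ones, and as market prices in economies of exponential discounters. They also point out that linear averaging, of either exponential or generalized quasi-hyperbolic factors, cannot produce all DI factors.

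Once powers are allowed, *approximation* is easy: powers of exponential sums approximate every continuous log-convex function on a compact interval [2]. Exact representation is more restrictive, as the results on polynomials with a coefficientwise non-negative power show [4, 9]. To our knowledge, exact representation by repeated aggregation has not been studied.

We have two goals. The first is to settle the question on a bounded horizon, for discount functions with a continuous, positive rate $r$. Theorem 1 describes everything that finitely many rounds can produce, and shows that one society of couples already produces all of it. For a non-exponential, twice continuously differentiable discount function, the condition is simply that Prelec's index of DI be positive at every date. This yields a converse to the theorem of [1] (Corollary 1).

The second goal is to understand the infinite horizon, where a new obstruction appears. Two rounds suffice if $-r'$ is continuous and at least $\varepsilon(1+t)^{-2}$. If the exponent $2$ is replaced by any larger number, every finite number of rounds can fail. Theorem 2 gives the corresponding integral test. Theorem 3 shows that couples still suffice under a regularity condition at long delays.

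## 2 Preliminaries

In this section we define repeated aggregation, derive its necessary consequences, and construct the groups used later. We write l.s.c. for lower semicontinuous.

### 2.1 Preferences and rounds of aggregation

A *discount function* is a continuous, strictly decreasing $D\colon[0,\infty)\to(0,1]$ with $D(0)=1$ and $D(t)\to0$. Together with a continuous, strictly increasing utility $u$ with $u(0)=0$, it ranks dated outcomes $(x,t)$, $x\ge0$, by $D(t)u(x)$. The *DI class* of $D$ is $\{D^c:c>0\}$. It consists of the discount functions that are exactly as DI as $D$ [11].

For a positive function $F$, we write $r_F=-F'/F$ for its *rate* and $I(F)=-r_F'/r_F$ for its *index of DI*, whenever these exist. A *mixture* is a function $\int G_\omega\,\pi(d\omega)$, where $\pi$ is a probability measure, each $G_\omega$ is a discount function, and $G_\omega(t)$ is measurable in $\omega$. A mixture is again a discount function.

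**Definition 1.** Let $\mathcal A_0$ be the set of exponential discount functions. Let $\mathcal A_{k+1}$ be the set of positive powers of mixtures of members of $\mathcal A_k$. A *committee function* of size at most $n$ is a function
$$G(t)=\Big(\sum_{i=1}^n\lambda_ie^{-\rho_it}\Big)^{\gamma},\qquad \gamma,\rho_i>0,\quad\lambda_i\ge0,\quad\sum_i\lambda_i=1.$$
A *couple function* is a committee function of size at most two.

Thus $\mathcal A_k$ is the union of the DI classes reached in at most $k$ rounds, and committee functions belong to $\mathcal A_1$. The preference $(u,G)$ is the weighted utilitarian preference of $n$ exponential discounters who share the utility $u^{1/\gamma}$. If $D^c$ is a mixture of committee functions $G_j$, then $(u,D)$ is the weighted utilitarian aggregate of the committee preferences $(u^c,G_j)$.

### 2.2 The curvature of a mixture

**Definition 2.** Let $F$ be positive and continuous on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. We say that $F$ *has a curvature* if there is an l.s.c. function $v\colon[0,\infty)\to[0,\infty]$ such that
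$$r_F(s)-r_F(t)=\int_s^tv\qquad(0<s<t).$$

In that case we use the version
$$v_F(t)=\sup_{J\ni t}\ \inf\Big\{\frac{r_F(s)-r_F(s')}{s'-s}:\ 0<s<s',\ \ s,s'\in J\cap\mathbb Q\Big\},$$
where $J$ ranges over open intervals with rational endpoints. This function is l.s.c., dominates every $v$ in Definition 2, and equals $v$ wherever $-r_F'=v$. Hence it is the largest such version. For a measurable family $G_\omega$, the formula also shows that $v_{G_\omega}(t)$ is jointly measurable.

The first inequality below is a non-smooth form of the variance identity behind the mixture theorems of [1, 10, 12].

**Lemma 1.** *Let $F=\int G_\omega\,d\pi$ be a mixture of discount functions with rates $r_\omega$ and curvatures $v_\omega$, and put $w_\omega=G_\omega/F$. Then $F$ has a curvature, and for all $s,t>0$,*
$$v_F(t)\ \ge\ \int w_\omega(t)\Big[v_\omega(t)+\big(r_\omega(t)-r_F(t)\big)^2\Big]\,d\pi,\tag{1}$$
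$$\int|w_\omega'(t)|\,d\pi\ \le\ \sqrt{v_F(s)}+2\,|r_F(t)-r_F(s)|.\tag{2}$$

*Proof.* Since $r_\omega$ is non-increasing, $tr_\omega(t)\le-\ln G_\omega(t)$, and so $|G_\omega'(t)|\le1/t$. By dominated convergence, $F$ is continuously differentiable on $(0,\infty)$, with $r_F=\int w_\omega r_\omega\,d\pi$.

Each $G_\omega'$ is locally absolutely continuous, with derivative $G_\omega(v_\omega+r_\omega^2)\ge0$. By Tonelli's theorem, $F'$ is locally absolutely continuous, with derivative $\int G_\omega(v_\omega+r_\omega^2)\,d\pi$. Hence $-r_F'=F''/F-r_F^2$ equals the right side of (1) almost everywhere. That side is l.s.c. on $(0,\infty)$ by Fatou's lemma, and we extend it to $0$ by its lower limit. Thus $F$ has a curvature, and (1) follows from the maximality of $v_F$.

Since $w_\omega'=w_\omega(r_F-r_\omega)$, the Cauchy–Schwarz inequality and (1) give $\int|w_\omega'(s)|\,d\pi\le\sqrt{v_F(s)}$. Moreover, almost everywhere,
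$$w_\omega''=w_\omega\big[(r_\omega-r_F)^2+v_\omega-v_F\big],$$
so $\int|w_\omega''|\,d\pi\le2v_F$. Integrating between $s$ and $t$ gives (2). ∎

**Lemma 2.** *Every $D\in\mathcal A_k$ has a curvature. If $D$ is not exponential, then $v_D(t)>0$ for every $t\ge0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. A power multiplies the curvature by a positive constant, so it is enough to consider a non-exponential mixture $F$ of members of $\mathcal A_{k-1}$. It has a curvature by Lemma 1.

If $G_\omega$ is non-exponential with positive probability, the right side of (1) is at least $\int w_\omega v_\omega\,d\pi>0$. Otherwise the rates are almost surely constants $\rho_\omega$ with a non-degenerate distribution, and the right side equals
$$\tfrac12\iint w_\omega w_{\omega'}(\rho_\omega-\rho_{\omega'})^2\,d\pi\,d\pi>0.$$
In both cases Fatou's lemma shows that the lower limit as $t\downarrow0$ is positive too. ∎

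We will also use the variance identity to remove a component. Suppose that $F$ and $G$ have absolutely continuous rates, with derivatives $-v_F$ and $-v_G$. Let $F_1=F-\lambda G>0$ and $W=\lambda G/F$. Differentiation gives $(1-W)r_{F_1}=r_F-Wr_G$, and $-r_{F_1}'=v_1$ almost everywhere, where
$$(1-W)\,v_1=v_F-Wv_G-\frac{W}{1-W}\,(r_G-r_F)^2.\tag{3}$$
If $v_F$ is l.s.c. and $v_G$ is continuous, then $v_1$ is l.s.c.

### 2.3 Committees and couples

For $y\in\mathbb R$ and integers $N\ge2$, put
$$S(y)=\max(1,e^{-y}),\qquad S_N(y)=(1+e^{-Ny})^{1/N}.$$
If $\rho,\kappa>0$ and $s\in\mathbb R$, then
$$e^{-\rho t}S_N(\kappa t-s)=\big(e^{-N\rho t}+e^{Ns}e^{-N(\rho+\kappa)t}\big)^{1/N}\tag{4}$$
is a positive multiple of a couple function. We need the two kernels
$$\ell_N=(\ln S_N)''=\frac{Ne^{-Ny}}{(1+e^{-Ny})^2},\qquad k_N=S_N''+S_N'=\frac{(N-1)e^{-Ny}}{(1+e^{-Ny})^{2-1/N}}.$$
Both are continuous probability densities bounded by $Ne^{-(N-1)|y|}$.

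**Lemma 3.** *Let $\varphi\ge0$ be continuous on $\mathbb R$ with compact support, and let $\eta>0$.*

*(a) There is a finite sum $f=\sum_jq_j\ell_N(\cdot-s_j)$, with positive rational $q_j$, such that $|f(y)-\varphi(y)|\le\eta e^{-2|y|}$ for all $y$. The same holds with $k_N$ in place of $\ell_N$.*

*(b) For every $\rho>0$ there is a committee function $G$ with $r_G(\infty)=\rho$ and $|v_G(t)-\varphi(t)|\le\eta e^{-2t}$ for $t\ge0$.*

*Proof.* (a) Use the norm $\|f\|=\sup_ye^{2|y|}|f(y)|$. The convolutions $\varphi*\ell_N$ converge uniformly to $\varphi$. If $\varphi$ is supported in $[-R,R]$, then for $|y|\ge R+1$ and $N\ge4$,
$$e^{2|y|}(\varphi*\ell_N)(y)\le Ne^{2R-(N-3)}\int\varphi.$$
Hence $\|\varphi*\ell_N-\varphi\|\to0$. For fixed $N\ge4$, the map $s\mapsto\ell_N(\cdot-s)$ is continuous in this norm. We may therefore replace the convolution by a Riemann sum, and then make its non-zero coefficients rational. The proof for $k_N$ is identical.

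(b) With $f$ as in (a), let $G$ be proportional to $e^{-\rho t}\prod_jS_N(t-s_j)^{q_j}$, with $G(0)=1$. Then $v_G=f$ and $r_G(\infty)=\rho$. If $M$ is a common denominator of the $q_j$, then $G^{NM}$ expands into a finite mixture of exponentials. ∎

The function $S$ is a Green's function for the operator $h\mapsto h''+h'$. Indeed, if $h'$ is absolutely continuous on $[A,B]$ and $A\le y\le B$, then splitting the integral at $y$ gives
$$h(y)=\big(h(A)+h'(A)\big)-h'(B)\,e^{B-y}+\int_A^B\big(h''(s)+h'(s)\big)S(y-s)\,ds.\tag{5}$$
Representations of this kind are standard for generalized convex functions [7]. The next lemma replaces the kinked function $S$ by the smooth functions $S_N$ without any error.

**Lemma 4.** *Let $m\colon\mathbb R\to(0,\infty]$ be l.s.c., with $m(s)\ge\varepsilon e^{-2|s|}$ for some $\varepsilon>0$. Then there are $q_j>0$, $N_j\ge2$ and $s_j\in\mathbb R$ such that*
$$(m*S)(y)=\sum_jq_jS_{N_j}(y-s_j)\qquad\text{for all }y.$$

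*Proof.* Apply (5) to $h=S_N$ and let $A\to-\infty$ and $B\to\infty$. The boundary terms vanish, so $S_N=k_N*S$. By Tonelli's theorem, it suffices to write $m=\sum_jq_jk_{N_j}(\cdot-s_j)$.

Choose continuous, compactly supported $\varphi_n\ge0$ increasing to $m$. Put $f_0=0$, $\varepsilon_0=\varepsilon$ and $\varepsilon_n=\varepsilon_{n-1}/(2n)$. Suppose that $f_{n-1}$ is a finite positive sum of translated kernels with $m-f_{n-1}\ge\varepsilon_{n-1}e^{-2|s|}$. By Lemma 3(a), approximate
$$(1-1/n)\,(\varphi_n-f_{n-1})_+$$
to within $\varepsilon_ne^{-2|s|}$ by such a sum, and add that sum to $f_{n-1}$ to obtain $f_n$. Then
$$m-f_n\ge\frac{m-f_{n-1}}n-\varepsilon_ne^{-2|s|}\ge\varepsilon_ne^{-2|s|},\qquad f_n\ge(1-1/n)\varphi_n-\varepsilon_n.$$
So the construction continues, and $f_n$ increases to $m$. ∎

## 3 Bounded Horizons

### 3.1 The classes that can be reached

**Theorem 1.** *Let $0<T<\infty$. Let $D$ be a discount function which, on $[0,T]$, is continuously differentiable, has a positive rate $r$, and is not exponential. The following conditions are equivalent.*

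*(i) For some $k$, the function $D$ agrees on $[0,T]$ with a member of $\mathcal A_k$.*

*(ii) The rate $r$ is absolutely continuous on $[0,T]$, and $-r'$ agrees almost everywhere with an l.s.c. function $v\colon[0,T]\to(0,\infty]$.*

*(iii) For every sufficiently small $c>0$, the function $D^c$ agrees on $[0,T]$ with a countable mixture of couple functions.*

*(iv) On $[0,T]$ we have $D=\sum_{j\ge1}2^{-j}G_j$, where the $G_j$ are committee functions satisfying $0<I(G_1)<I(G_2)<\cdots$ on $[0,T]$.*

*When these conditions hold, one can take $k=2$ in (i), and any $0<c<4\min v/(r(0)-r(T))^2$ in (iii).*

By Lemma 2, every member of $\mathcal A_k$ has a continuous, positive rate on $(0,\infty)$. Apart from exponentials, the hypotheses therefore exclude only those aggregates whose initial rate is infinite.

*Proof.* Lemma 2 shows that (i) implies (ii). Each of (iii) and (iv) implies (i) with $k=2$.

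*(ii) implies (iii).* Let $c$ satisfy the stated bound. Choose $0<a<r(T)$ and $b>r(0)$ with $c(b-a)^2<4\min v$. Put $\kappa=c(b-a)$ and $B=\kappa T$, and define $h$ on $[0,B]$ by
$$h(\kappa t)=e^{cat}D(t)^c.$$
Let $\theta=(r-a)/(b-a)$, which takes values in $(0,1)$. With $\theta$ and $v$ evaluated at $t=y/\kappa$, we have $h'=-\theta h$ and, almost everywhere,
$$h''+h'=m:=h\Big[\frac{v}{c(b-a)^2}-\theta(1-\theta)\Big].$$
Since $\theta(1-\theta)\le1/4$, the l.s.c. function $m$ has a positive minimum. By (5),
$$h(y)=\alpha+\beta e^{-y}+\int_0^Bm(s)S(y-s)\,ds\qquad(0\le y\le B),$$
with $\alpha,\beta>0$.

Outside $(0,B)$, set $m(s)=\eta e^{-2|s|}$. For small $\eta>0$, the extended function satisfies the hypotheses of Lemma 4. For $y\in[0,B]$, the extension adds $\eta/2+\eta e^{-B}e^{-y}$ to the integral. Hence, for small $\eta$,
$$h(y)=\alpha'+\beta'e^{-y}+\sum_jq_jS_{N_j}(y-s_j)\qquad(0\le y\le B),$$
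with all coefficients positive. Put $y=\kappa t$ and multiply by $e^{-cat}$. By (4), $D^c$ is a positive combination of couple functions on $[0,T]$. Evaluating at $t=0$ shows that the weights sum to one.

*(ii) implies (iv).* Call a positive function $F$ on $[0,T]$ *admissible* if its rate is positive and absolutely continuous and $I(F)$ has an l.s.c. version, which we fix. We claim the following. If $F$ is admissible and $I(F)>J$ for a continuous function $J\ge0$, then there is a committee function $G$ such that $F_1=F-\frac12F(0)G$ is admissible and
$$J<I(G)<I(F_1)\quad\text{on }[0,T].$$

For small $\eta>0$, compactness gives $I(F)\ge J+4\eta$. Since $I(F)$ is l.s.c. and integrable, there is a continuous $\tilde I$ with
$$J+2\eta\le\tilde I\le I(F)-2\eta,\qquad\int_0^T\big(I(F)-\tilde I\big)\le3\eta T.$$
Put $\tilde r(t)=r_F(T)\exp\int_t^T\tilde I$. Then $\tilde r=r_F+O(\eta)$ uniformly, with constants depending only on $F$ and $T$.

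Extend $-\tilde r'$ to a continuous, compactly supported $\varphi\ge0$ such that $\rho=\tilde r(T)-\int_T^\infty\varphi>0$. Lemma 3(b) gives committee functions whose rates are arbitrarily close to $\tilde r$ in $C^1[0,T]$. Choose one with
$$J<I(G)\le I(F)-\eta,\qquad r_G=r_F+O(\eta).$$
Then $W=F(0)G/(2F)=\frac12+O(\eta)$ and $r_{F_1}=r_F+O(\eta)$. So $F_1$ is admissible for small $\eta$, with the version of its index given by (3). That identity also gives
$$(1-W)\,r_{F_1}\big(I(F_1)-I(G)\big)=r_F\big(I(F)-I(G)\big)-\frac W{1-W}(r_G-r_F)^2.$$
The right side is at least $\eta\min r_F-O(\eta^2)$, which is positive for small $\eta$. This proves the claim.

Apply the claim first to $F=D$ and $J=0$, and then to each remainder with $J$ equal to the index of the last committee. After $n$ steps the remainder is positive and decreasing, with value $2^{-n}$ at $0$. It therefore tends to zero uniformly. ∎

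**Example 1.** Let $r(t)=2-t$ on $[0,1]$, so that $D(t)=e^{-2t+t^2/2}$ there. No discount function that is analytic on $(0,\infty)$ can agree with $D$ on $[0,1]$, since the continuation is unbounded. Thus one round is not enough. Neither is any hierarchy with finitely many members. The bound in Theorem 1 is $c<4$, so $D$ itself is a countable mixture of couple functions on $[0,1]$.

Strict DI alone does not imply (ii). For example, a continuously differentiable, strictly decreasing rate is excluded if its derivative vanishes at one date.

The exponential starting class plays no special role. Given a discount function $D_0$, define $\mathcal A_k(D_0)$ as in Definition 1, starting from the DI class of $D_0$.

**Corollary 1.** *Let $D$ and $D_0$ be discount functions that are twice continuously differentiable, with positive rates, on $[0,T]$. Suppose that $D$ is not a power of $D_0$ there. Then $D$ agrees on $[0,T]$ with a member of some $\mathcal A_k(D_0)$ if and only if $I(D)>I(D_0)$ throughout $[0,T]$. In that case two rounds suffice, with at most two members in each first-round group.*

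*Proof.* Put $\tau=-\ln D_0$. Then $\mathcal A_k(D_0)=\{E\circ\tau:E\in\mathcal A_k\}$. At the date $\tau(t)$, the discount function $E=D\circ\tau^{-1}$ satisfies
$$r_E=\frac{r_D}{r_{D_0}},\qquad-r_E'=\frac{r_D}{r_{D_0}^2}\big(I(D)-I(D_0)\big).$$
A continuous function on a compact interval has a strictly positive l.s.c. version only if it is itself strictly positive. Now apply Theorem 1 to $E$. ∎

### 3.2 The role of the exponent

Part (iii) of Theorem 1 bounds the size of the groups but restricts the exponent. Part (iv) keeps the exponent equal to one but allows groups of any size. These advantages cannot be combined.

**Proposition 1.** *For every $n$ there are $T>0$ and a discount function $D$, smooth with $r>0>r'$ on $[0,T]$, that does not agree on $[0,T]$ with any mixture of committee functions of size at most $n$.*

*Proof.* Let $M=n^2$ and $T=M+1$, and let $\beta$ be a smooth probability density supported in $[0,1]$. For integers $\nu\ge2$, define $D_\nu$ on $[0,T]$ by
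$$r_\nu(T)=1,\qquad v_\nu(t)=-r_\nu'(t)=\frac1\nu+\sum_{j=1}^M\nu\beta\big(\nu(t-j)\big).$$
Then $\int_0^T\sqrt{v_\nu}\to0$. Also, $\ln D_\nu$ converges uniformly to a piecewise linear convex function whose slope jumps by one at each of $1,\dots,M$.

Suppose that every $D_\nu$ is a mixture of the stated kind. Inequality (2), with $s=t$, gives
$$\int\sup_{[0,T]}|w_\omega-1|\,d\pi\le\int_0^T\sqrt{v_\nu}.$$
So we can choose components $G_\nu$ with $G_\nu/D_\nu\to1$ uniformly on $[0,T]$. By convexity, the derivatives of $\ln G_\nu$ converge at interior points other than the kinks. The mean of $v_{G_\nu}$ therefore tends to $2$ on $[j-\frac14,j+\frac14]$ for $1\le j\le M$, and to $0$ on $[j+\frac14,j+\frac34]$ for $0\le j\le M$. For large $\nu$, the function $v_{G_\nu}-1$ thus has at least $2M$ sign changes.

Write $G_\nu=H^\gamma$, with $H$ a sum of at most $n$ exponentials. Then
$$H^2(v_{G_\nu}-1)=\gamma(HH''-H'^2)-H^2$$
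is a non-zero linear combination of at most $n^2$ exponentials. By Rolle's theorem it has fewer than $n^2$ real zeros, a contradiction. ∎

## 4 The Infinite Horizon

### 4.1 An integral test

A discount function can satisfy Theorem 1 for every $T$ and still belong to no $\mathcal A_k$. The following theorem determines which regular lower bounds on the curvature exclude this possibility.

**Theorem 2.** *Let $V\colon[0,\infty)\to(0,\infty)$ be continuous. Suppose that $(1+t)V(t)$ is non-increasing and that $(1+t)^pV(t)$ is non-decreasing for some $p\ge1$.*

*(a) If $\int_0^\infty tV(t)\,dt=\infty$, then every discount function $D$ with a finite initial rate and a curvature $v_D\ge V$ has the form $D=\sum_{j\ge1}2^{-j}G_j$ on $[0,\infty)$, with committee functions $G_j$. In particular, $D\in\mathcal A_2$.*

*(b) If $\int_0^\infty tV(t)\,dt<\infty$, then there is a twice continuously differentiable discount function with $-r'\ge V$ that belongs to no $\mathcal A_k$.*

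For instance, $V(t)=\varepsilon(1+t)^{-2}(\ln(e+t))^{-q}$ falls under (a) for $0\le q\le1$ and under (b) for $q>1$. The case $q=0$ is the curvature of the generalized hyperbolic function $(1+t)^{-\varepsilon}$.

Part (b) needs a preliminary result. By (2), a date with small curvature limits how fast influence can pass between components. If the total transfer is finite, some component keeps a positive share forever, and this can be traced down to a single time-consistent individual.

**Proposition 2.** *Let $D\in\mathcal A_k$. Suppose that, for some Borel map $\sigma\colon[1,\infty)\to(0,\infty)$,*
$$\int_1^\infty\Big[\sqrt{v_D(\sigma(t))}+\big|r_D(t)-r_D(\sigma(t))\big|\Big]\,dt<\infty.\tag{6}$$
*Then $e^{\rho t}D(t)$ has a finite positive limit for some $\rho>0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Both (6) and the conclusion are preserved by positive powers. We may therefore assume that $D=\int G_\omega\,d\pi$ with $G_\omega\in\mathcal A_{k-1}$.

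By (2) and (6), $\int_1^\infty\int|w_\omega'|\,d\pi\,dt<\infty$. Hence $w_\omega(t)$ converges as $t\to\infty$, almost surely and in $L^1(\pi)$, to a finite limit with integral one. Each $w_\omega$ is continuous and positive. So there are $\delta>0$ and a set $\Omega$ of positive probability on which $w_\omega$ converges and $\inf_tw_\omega(t)\ge\delta$.

By (1), $\int_\Omega v_\omega(s)\,d\pi\le v_D(s)/\delta$ for every $s>0$. It follows that
$$\int_\Omega\sqrt{v_\omega(s)}\,d\pi\le\sqrt{v_D(s)/\delta},\qquad\int_\Omega|r_\omega(t)-r_\omega(s)|\,d\pi\le\frac{|r_D(t)-r_D(s)|}{\delta}.$$
By Tonelli's theorem, $G_\omega$ satisfies (6) for almost every $\omega\in\Omega$. For such an $\omega$, the induction hypothesis gives a finite positive limit of $e^{\rho t}G_\omega(t)$ for some $\rho>0$. Since $D=G_\omega/w_\omega$, the same holds for $D$. ∎

**Example 2.** Let $r(t)=\int_t^\infty v$, where
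$$v(t)=\frac{1+\cos t}{(1+t)^2}+\frac1{(1+t)^3}.$$
Then $r(t)=(1+t)^{-1}+O(t^{-2})$, so $tD(t)$ has a positive limit. Thus $D$ is analytic and asymptotically hyperbolic, and its index of DI is positive everywhere. Theorem 1 applies on every bounded horizon. But if $\sigma(t)$ is the first odd multiple of $\pi$ after $t$, the integrand in (6) is $O(t^{-3/2})$. By Proposition 2, $D$ belongs to no $\mathcal A_k$.

*Proof of Theorem 2.* (a) We first construct a cutoff that decays exponentially but has a very small second derivative. For $L>1$, put
$$w(t)=\frac1{Z_L}\int_1^Le^{-t/s}\,sV(s-1)\,ds,\qquad Z_L=\int_1^LsV(s-1)\,ds.$$
Then $w(0)=1$ and $w(t)\le e^{-t/L}$, and $w'^2\le ww''$ by the Cauchy–Schwarz inequality. With $z=(1+t)/s$ and $s\ge1$, the assumptions on $V$ give $V(s-1)\le(z+z^p)V(t)$. Also $e^{-t/s}\le e^{1-z}$. Therefore
$$w''(t)\le\frac{eV(t)}{Z_L}\int_0^\infty e^{-z}(z+z^p)\,\frac{dz}z=\frac{e(1+\Gamma(p))}{Z_L}\,V(t).\tag{7}$$
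By hypothesis, $Z_L\to\infty$ as $L\to\infty$.

Let $\mathcal C$ be the set of bounded positive functions $F$ that have a finite initial rate and a curvature $v_F\ge\varepsilon V$ for some $\varepsilon>0$, which may depend on $F$. Such an $F$ is log-convex and bounded, so it is decreasing and $v_F$ is integrable. We claim that for each $F\in\mathcal C$ there is a committee function $G$ with $F-\frac12F(0)G\in\mathcal C$. Iterating from $F=D$ then proves (a), because the $n$th remainder lies between $0$ and $2^{-n}$.

To prove the claim, assume $F(0)=1$. By (7), choose $L$ with $w''\le\varepsilon V/24$. Since $V(t)\ge V(0)(1+t)^{-p}$, we can then choose $\eta\in(0,1)$ with $\eta w\le\varepsilon V/24$.

Let $\tilde r=r_F-w'/w$ be the rate of $Fw$. The function $\tilde v=v_F+(\ln w)''$ is non-negative, l.s.c. and integrable. Choose a continuous $\varphi$, compactly supported in $(0,\infty)$, with $0\le\varphi\le\tilde v$ and $\int_0^\infty(\tilde v-\varphi)\le\eta/4$. Apply Lemma 3(b) with tolerance $\eta/4$ and $\rho=\tilde r(\infty)+\eta/2$. The resulting committee function satisfies
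$$v_G\le\tilde v+\eta,\qquad r_G(t)-\tilde r(t)=\frac\eta2+\int_t^\infty(v_G-\tilde v)\in[0,\eta].$$
In particular $G\le Fw$. Thus $W=G/(2F)$ satisfies $W\le w/2\le1/2$ and $W/(1-W)\le w$. Furthermore,
$$v_G\le v_F+\frac{w''}w+\eta,\qquad(r_G-r_F)^2\le\frac{2w''}w+2\eta^2.$$
Substituting in (3), we find that $F_1=F-G/2$ satisfies
$$(1-W)\,v_1\ \ge\ \tfrac12v_F-3w''-3\eta w\ \ge\ \tfrac14\varepsilon V.$$
The function $v_1$ is l.s.c., and $F_1$ is positive and bounded, with a finite initial rate. Hence $F_1\in\mathcal C$.

(b) Convergence of the integral implies $\liminf_{t\to\infty}t^2V(t)=0$. Choose $T_1\ge2$ and $T_{n+1}\ge2T_n$ with $T_n\sqrt{V(T_n)}\le2^{-n}$. With $\beta$ a smooth probability density supported in $[0,1]$, put
$$v(t)=V(t)+\sum_{n\ge1}\frac{\beta(t-T_n)}{T_n},\qquad r(t)=\int_t^\infty v.$$
Then $r$ is finite and $\int_0^\infty r=\int_0^\infty tv(t)\,dt=\infty$. So $r$ is the rate of a twice continuously differentiable discount function $D$. Since $r(t)\to0$, we have $e^{\rho t}D(t)\to\infty$ for every $\rho>0$.

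Put $T_0=0$, and let $\sigma(t)=T_n$ for $T_{n-1}+1\le t<T_n+1$. On $[T_{n-1}+1,T_n]$, the integrand in (6) is at most $\sqrt{V(T_n)}+\int_t^\infty V$. On $[T_n,T_n+1)$, it is at most $\sqrt{V(T_n)}+V(T_n)+1/T_n$. These bounds have a finite total integral. By Proposition 2, $D$ belongs to no $\mathcal A_k$. ∎

### 4.2 Societies of couples

The proof of Theorem 1(iii) used a small exponent and two fixed rates. For the infinite horizon we use a large exponent, and let the rates of the couples follow the rate of $D$.

**Theorem 3.** *Let $D$ be a twice continuously differentiable discount function with $v=-r'>0$ on $[0,\infty)$. Suppose that $v^{-1/2}$ is Lipschitz on some interval $[T,\infty)$. Then, for every sufficiently large $c$, the function $D^c$ is a countable mixture of couple functions on all of $[0,\infty)$.*

The Lipschitz condition holds if the rate is eventually that of a generalized hyperbolic function, or of a Weibull function $e^{-\alpha t^\gamma}$ with $0<\gamma<1$. It places no restriction on any bounded interval.

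Extend $K=\ln D$ to a twice continuously differentiable function on $\mathbb R$ by setting $K''=v=v(0)$ for $t<0$. The rate $r=-K'$ remains positive. Since $v^{-1/2}=O(t)$ as $t\to\infty$, the function $\xi(t)=\int_0^t\sqrt v$ is a bijection of $\mathbb R$. For $c>0$ and $i\in\mathbb Z$, put
$$x_i=\xi^{-1}(i/c),\qquad\kappa(t)=\sqrt{cv(t)},\qquad y_i(t)=\kappa(x_i)(t-x_i),$$
$$B_i(t)=c\big[K(t)-K(x_i)-K'(x_i)(t-x_i)\big].$$
For a function $\phi$ on $\mathbb R$, define
$$Q\phi(t)=c^{-1/2}\sum_ie^{-B_i(t)}\phi(y_i(t)).$$
We need the following uniform version of Laplace's method.

**Lemma 5.** *Under the assumptions of Theorem 3, let $\phi\in C^2(\mathbb R)$ satisfy $|\phi|+|\phi'|+|\phi''|\le Ce^{|y|}$. For large $c$, the function $Q\phi$ is twice continuously differentiable. As $c\to\infty$, uniformly on $\mathbb R$,*
$$Q\phi\to\int e^{-z^2/2}\phi(z)\,dz,\qquad\frac{(Q\phi)'}\kappa\to0,\qquad\frac{(Q\phi)''}{\kappa^2}\to0.$$
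*Moreover, for large $c$, we have $\kappa(t)\le2\kappa(x_i)$ whenever $|y_i(t)|\le1$.*

The proof is given in the Appendix.

*Proof of Theorem 3.* Let $m(s)=\alpha e^{-2|s|}$ and $P=m*S$, with $\alpha>0$ chosen so that $\int e^{-z^2/2}P(z)\,dz=1$. We have $P\le Ce^{|y|}$, $|P'|\le P$ and $P''+P'=m$, so Lemma 5 applies to $P$. Choose also $\psi\in C^2(\mathbb R)$, supported in $[-1,1]$, with $\int e^{-z^2/2}\psi(z)\,dz=1$.

For large $c$, the function $g=(1-QP)/Q\psi$ is well defined. By Lemma 5, $g$, $g'/\kappa$ and $g''/\kappa^2$ tend to zero uniformly. Put
$$h_i(y)=g\big(x_i+y/\kappa(x_i)\big)\,\psi(y).$$
These functions are supported in $[-1,1]$. By the last assertion of Lemma 5, they tend to zero in $C^2$, uniformly in $i$. Hence, for large $c$, every function
$$m_i=m+h_i''+h_i'$$
is continuous and at least $m/2$. By (5), $P+h_i=m_i*S$.

Multiplying the identity $1=QP+g\,Q\psi$ by $e^{cK}$ gives, for $t\ge0$,
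$$D(t)^c=c^{-1/2}\sum_ie^{cK(x_i)-cr(x_i)(t-x_i)}\,(m_i*S)\big(\kappa(x_i)(t-x_i)\big).$$
Apply Lemma 4 to each $m_i$. By (4), the right side becomes a countable positive combination of couple functions. Its weights sum to $D(0)^c=1$. ∎

## 5 Discussion

The results of [1, 6] show that heterogeneity produces decreasing impatience. On a bounded horizon, and for discount functions with a continuous, positive rate, we have found exactly how much more can be inferred. In the smooth, non-exponential case, the only implication is that the index of DI is positive at every date. This remains so even if society is known to consist of couples of time-consistent people. On the infinite horizon there are further implications, as Example 2 shows.

The constructions use infinitely many groups, unequal weights, and utility functions that are different powers of one another. They also rely on the domain of dated outcomes. Additive preferences over streams determine the exponent, so a group's discount function could not be replaced by a power without changing its preference.

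We have not characterized $\bigcup_k\mathcal A_k$ on the infinite horizon, since Theorem 2 is a test for lower bounds and not for individual discount functions. In particular, we do not know whether $\mathcal A_3=\mathcal A_2$ there. Infinite initial rates are also left open.

## 6 Appendix

### 6.1 Proof of Lemma 5

Define $\vartheta$ by $\vartheta(\xi(t))=\frac12\ln v(t)$. This function is continuous, and constant on $(-\infty,0]$. It is Lipschitz on $[\xi(T),\infty)$, because there it is locally absolutely continuous with $\vartheta'(\xi(t))=-(v^{-1/2})'(t)$ almost everywhere. Hence $\vartheta$ is uniformly continuous on $\mathbb R$. Put
$$\Lambda_i(z)=\exp\big[\vartheta(i/c)-\vartheta(i/c+z/\sqrt c)\big].$$
Then $\Lambda_i(0)=1$ and, for each fixed $Z$, as $c\to\infty$,
$$\Lambda_i(z)/\Lambda_i(z')\to1\quad\text{uniformly over all }i\text{ and all }|z-z'|\le Z.\tag{8}$$

Let $z_i=\sqrt c\,(\xi(t)-i/c)$. For fixed $t$, these numbers form a grid of spacing $c^{-1/2}$. Write $\lambda_i=\kappa(x_i)/\kappa(t)$ and $b_i=B_i'(t)/\kappa(t)$. Since $dz_i/dt=\kappa$ and $B_i''=\kappa^2$, we have
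$$\lambda_i=\Lambda_i(z_i),\qquad y_i=\int_0^{z_i}\Lambda_i,\qquad b_i=\frac{dB_i}{dz_i}=\Lambda_i(z_i)\int_0^{z_i}\frac1{\Lambda_i},\qquad\frac{dB_i}{dy_i}=\int_0^{z_i}\frac1{\Lambda_i}.\tag{9}$$
By (8), uniformly over $i$ and $t$ with $|z_i|\le Z$,
$$(\lambda_i,\,y_i,\,b_i,\,B_i)-(1,\,z_i,\,z_i,\,z_i^2/2)\to0.\tag{10}$$

Next we bound the remaining terms. Take $c$ so large that the ratio in (8) lies in $[\frac12,2]$ whenever $|z-z'|\le20$. Then the ratio is always at most $2^{1+|z-z'|/20}$, and so $\lambda_i+|b_i|\le Ce^{|z_i|}$.

For $|z_i|\le20$ we have $|z_i|/2\le|y_i|\le2|z_i|$. Since $y_i$ increases with $z_i$, the condition $|y_i|\le1$ forces $|z_i|\le2$, and hence $\lambda_i\ge\frac12$. This proves the last assertion of the lemma.

For $|z_i|\ge20$, both derivatives of $B_i$ in (9) have the sign of $z_i$ and absolute value at least $10$. To see this, retain the last twenty units of the first integral and the first twenty units of the second. Since $B_i\ge0$, we obtain $B_i\ge10(|z_i|-20)$ and $B_i\ge10(|y_i|-40)$. Therefore
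$$B_i\ge5|z_i|+5|y_i|-300.\tag{11}$$

The $i$th terms of $Q\phi$, $(Q\phi)'/\kappa$ and $(Q\phi)''/\kappa^2$ are $c^{-1/2}e^{-B_i}$ times
$$\phi,\qquad\lambda_i\phi'-b_i\phi,\qquad\lambda_i^2\phi''-2\lambda_ib_i\phi'+(b_i^2-1)\phi,$$
respectively, with $\phi$ and its derivatives evaluated at $y_i$. By (11), each term is at most $Cc^{-1/2}e^{-|z_i|}$ in absolute value, with $C$ independent of $c$, $i$ and $t$. This justifies termwise differentiation. It also shows that the terms with $|z_i|>Z$ contribute $O(e^{-Z})$, uniformly.

By (10), the sums over $|z_i|\le Z$ differ by $o(1)$, uniformly in $t$, from Riemann sums for $f$, $f'$ and $f''$ on $[-Z,Z]$, where $f(z)=e^{-z^2/2}\phi(z)$. Let $c\to\infty$ and then $Z\to\infty$. The three limits are $\int f$, $\int f'=0$ and $\int f''=0$. ∎
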